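\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erf}{erf}
\newcommand{\Cor}{\mathcal{C}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bk}{\mathbf{k}}

\begin{document}

\title{A short proof of the asymptotics of critical point correlations\\ in smooth isotropic Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the Klein--Agam asymptotics for the pair correlation of critical points of an isotropic Gaussian field in dimension $d\ge2$. At short range the correlation is asymptotic to a positive multiple of $r^{2-d}$ for all critical points, if the sixth spectral moment is finite, and of $r^{5-d}$ for minima, if the eighth is finite. Both laws follow by rescaling one row and column of the Hessian. At long range, for a covariance $G$ with finite fourth spectral moment and decaying second derivatives, we obtain the expansion to second order with an error bound. It reduces to the two terms of Klein and Agam when the third and fourth derivatives of $G$ decay faster than the second.
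\end{abstract}

\section{Introduction}

The minima, maxima and saddles of a Gaussian field model specular points on the sea surface \cite{LH}, the seeds of cosmic structure \cite{BBKS}, and the equilibria of a disordered energy landscape \cite{Fy}. They are also natural markers of a chaotic wave function \cite{Be}. In each case it is the pair correlation that tells whether the points cluster or avoid one another, and how much their number fluctuates.

The subject goes back to Rice \cite{Ri} in one dimension. For $d\ge2$, Klein and Agam \cite{KA} derived the long and short range laws by expanding the covariance matrix of the derivatives at two points. Their exponent for minima rests on an order of magnitude argument. Beliaev, Cammarota and Wigman \cite{BCW1,BCW2} proved the planar short range law for all critical points, and the bound $O(r^3\log(1/r))$ for minima. Aza\"is and Delmas \cite{AD} proved the law for all critical points in every dimension, again with an upper bound for minima. Ladgham and Lachi\`eze-Rey \cite{LL} found the order of magnitude of the second factorial moment of the number of extrema in a small disc. We know of no earlier complete proof of the asymptotic law for minima in general dimension. At long range, Hermite expansions are an established tool in the theory of peak bias; see \cite{De,MC}.

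Let $\phi$ be a centred Gaussian field on $\mathbb R^d$, $d\ge2$, with isotropic covariance $G$. Subscripts on $\phi$ denote mean square derivatives, $H=(\phi_{ij})$ is the Hessian of $\phi$, and $H_G$ is the Hessian of $G$. We use only the spectral representation of the gradient,
\begin{equation}\label{spec}
\av{\phi_i(\br')\phi_j(\br'+\br)}=-\partial_i\partial_jG(\br)=\int k_ik_j\,e^{\mathrm i\bk\cdot\br}\,\nu(d\bk),
\end{equation}
where $\nu\neq0$ is a rotation invariant measure on $\mathbb R^d\setminus\{0\}$. Thus fields with stationary increments and growing $G$ are included, as in \cite{KA}. Put $g_{2n}=\int k_1^{2n}\,d\nu$. We assume throughout that $g_2,g_4<\infty$ and that $H_G\to0$ at infinity.

The unsigned density and the density of minima both have the form $\rho=w(H)\,\delta(\nabla\phi)$, with
\[
w_{us}(H)=|\det H|,\qquad w_{min}(H)=\det H\;\mathbf 1_{\{H>0\}},
\]
where $H>0$ means positive definite. The correlation function is $\Cor(r)=\av{\rho(0)\rho(\br)}$ for $r=|\br|>0$. We write $|\partial^nG|$ for the Euclidean norm of the tensor of $n$th derivatives of $G$ at $\br$, so that $|\partial^2G|^2=\Tr H_G^2$.

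\begin{theorem}
Under these assumptions the following hold.

\emph{(i)} For either density, as $r\to\infty$,
\begin{equation}\label{long}
\Cor(r)=\av\rho^2+\alpha_1\nabla^4G(r)+\alpha_2\Tr H_G(r)^2
+O\bigl(|\partial^2G|^3+|\partial^3G|^2+|\partial^4G|^2\bigr).
\end{equation}
Here $\alpha_2>0$, while $\alpha_1=0$ for the unsigned density and $\alpha_1>0$ for minima. The remainder is $o(\Tr H_G^2)$ if
\begin{equation}\label{nowave}
|\partial^3G|+|\partial^4G|=o(|\partial^2G|).
\end{equation}

\emph{(ii)} There are constants $\alpha_3^{us},\alpha_3^{min}\in(0,\infty)$ such that, as $r\to0$,
\begin{equation}\label{short}
\Cor_{us}(r)\sim\alpha_3^{us}\,r^{2-d}\quad\text{if }g_6<\infty,
\qquad
\Cor_{min}(r)\sim\alpha_3^{min}\,r^{5-d}\quad\text{if }g_8<\infty .
\end{equation}
The constants are given by \eqref{a12}, \eqref{a3us} and \eqref{a3min}.
\end{theorem}

This is the main result of \cite{KA} with its hypotheses made explicit. Condition \eqref{nowave} expresses their proviso that $G$ has no characteristic wavelength. Without it we still obtain the whole second order term, in \eqref{full}. The moment conditions replace their power series expansion of $G$ at the origin. Neither \eqref{nowave} nor $g_8<\infty$ can be dropped. No non-degeneracy assumption is needed, so monochromatic waves are allowed.

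Several ingredients of the proof are known. The long range argument is the Hermite expansion, stopped at second order and justified by Taylor's theorem. Conditioning on divided differences is standard \cite{AW}, and the symmetric form used below, with the resulting expansion of the Hessian entries, appears for $d=2$ in \cite{LL}. The idea that two nearby minima confine one variable to a window of width $r$ is in \cite{KA}. Our simplification is to rescale the Hessian matrices instead of expanding their determinants. The window can then be read off from one diagonal entry, and dominated convergence gives the exact limit.

Section~\ref{sec:proof} contains the proof, apart from a short lemma proved in Appendix~\ref{app:details}. Section~\ref{sec:app} evaluates constants in two and three dimensions, and Section~\ref{sec:disc} discusses the result. Appendix~\ref{app:sharp}, which is not used in the proof, shows why the two hypotheses just mentioned are needed.

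\section{Asymptotic expressions for $\Cor(r)$}\label{sec:proof}

\subsection{General formalism}\label{sec:general}

The delta functions in $\Cor$ have their usual meaning: for $|\br_1-\br_2|=r$,
\begin{equation}\label{KR}
\Cor(r)=p_{\nabla\phi(\br_1),\nabla\phi(\br_2)}(0,0)\,
\bigl\langle w(H(\br_1))\,w(H(\br_2))\bigm|\nabla\phi(\br_1)=\nabla\phi(\br_2)=0\bigr\rangle .
\end{equation}
This is the Kac--Rice two-point function \cite{AW}. The joint density $p$ of the gradients will be seen to exist for large and for small $r$.

Both weights are \emph{continuous} on symmetric matrices, because the determinant vanishes on the boundary of the positive cone. They satisfy
\begin{equation}\label{cong}
0\le w(H)\le|H|^d,\qquad w(DHD\tp)=(\det D)^2\,w(H)\quad\text{for invertible }D .
\end{equation}

By the reflection symmetries of $\nu$, two derivatives of $\phi$ at the same point are uncorrelated unless every index occurs an even number of times in total. We call this the parity rule. Isotropy also gives
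\begin{equation}\label{onept}
\av{\phi_i\phi_j}=g_2\delta_{ij},\qquad
\av{\phi_{ij}\phi_{kl}}=\frac{g_4}{3}(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\end{equation}

\begin{lemma}
\emph{(a)} $\partial^3G$ and $\partial^4G$ tend to zero at infinity.

\emph{(b)} If $g_6<\infty$, the variables $\phi_i$, $\phi_{ij}$ $(i\le j)$ and $\phi_{11i}$ at one point are linearly independent. If $g_8<\infty$, then $\phi_{1111}$ may be added to the list.
\end{lemma}

We take limits by the following coupling. Centred Gaussian vectors whose covariances $\Sigma_t$ converge as $t\to0$ can be realised as $\Sigma_t^{1/2}\zeta$, with a single standard Gaussian vector $\zeta$. They then converge pointwise, and are bounded by a constant times $|\zeta|$ for small $t$.

\subsection{Long range asymptotics}

By \eqref{onept}, the trace of the Hessian, the gradient and the traceless part of the Hessian,
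\[
z_0=\frac{\Tr H}{\sqrt{\nabla^4G(0)}},\qquad
z_1=\frac{\nabla\phi}{\sqrt{g_2}},\qquad
z_2=\frac{H-(\Tr H/d)I}{\sqrt{2g_4/3}},
\]
form a standard Gaussian vector $z$. Here matrices carry the Frobenius inner product, and $\nabla^4G(0)=d(d+2)g_4/3$. Let $R=\av{z(0)z(\br)\tp}$. Its gradient--gradient block is $-H_G/g_2$, and its other entries are $O(|\partial^3G|+|\partial^4G|)$. Hence $R\to0$ by the Lemma. For large $r$ the pair $(z(0),z(\br))$ therefore has a density $p_R$, and \eqref{KR} reads
\[
\Cor(r)=\iint p_R(z,z')\,\mu(dz)\,\mu(dz'),\qquad \mu(dz)=g_2^{-d/2}\,w(H)\,\delta(z_1)\,dz .
\]

Regard the right side as a function of an arbitrary matrix $R$ with $|R|\le1/2$. The covariance of $p_R$ has spectrum in $[1/2,3/2]$. So the $R$-derivatives of $p_R$ up to order three are bounded by a fixed polynomial times $e^{-(|z|^2+|z'|^2)/3}$, and Taylor's theorem applies under the integral. The Fourier transform of $p_R$ shows that differentiating in $R_{ab}$ is the same as differentiating in the $a$th coordinate of $z$ and the $b$th coordinate of $z'$ (Plackett's identity \cite{Pl}). The Taylor polynomial of degree two is thus
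\[
p_0(z,z')\Bigl\{1+z\tp Rz'+\tfrac12\Tr\bigl[(zz\tp-I)\,R\,(z'{z'}\tp-I)\,R\tp\bigr]\Bigr\}.
\]
The density $p_0$ is a product. Put $\av{\,\cdot\,}_*=\av{\rho\;\cdot\,}/\av\rho$ for the one-point average at a counted critical point, and let $S=\av{zz\tp}_*-I$. Integration gives
\[
\Cor(r)/\av\rho^2=1+\av z_*\tp R\av z_*+\tfrac12\Tr(SRSR\tp)+O(|R|^3).
\]

Under $\av{\,\cdot\,}_*$ we have $z_1=0$. Also $\av{z_2}_*=0$, since this traceless matrix commutes with every orthogonal matrix. Only $m=\av{z_0}_*$ survives in the linear term, so
\begin{equation}\label{full}
\frac{\Cor(r)}{\av\rho^2}=1+m^2\,\frac{\nabla^4G(r)}{\nabla^4G(0)}+\frac12\Tr(SRSR\tp)+O(|R|^3).
\end{equation}
Again because $z_1=0$, the matrix $S$ equals $-I$ on the gradient block and does not couple this block to the Hessian. Consequently
\[
\Tr(SRSR\tp)=g_2^{-2}\Tr H_G^2+O(|\partial^3G|^2+|\partial^4G|^2).
\]
This is \eqref{long}, with
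\begin{equation}\label{a12}
\alpha_1=\frac{m^2\av\rho^2}{\nabla^4G(0)},\qquad \alpha_2=\frac{\av\rho^2}{2g_2^2}.
\end{equation}
For the unsigned density the symmetry $H\mapsto-H$ gives $m=0$. For minima $\Tr H>0$, so $m>0$. Part (i) is proved.

\subsection{Short range asymptotics}\label{sec:short}

Assume $g_6<\infty$. Place the two points at $\pm te_1$, where $t=r/2$, and let $F(s)=\nabla\phi(se_1)$. Then $F'(s)$ is the first column of $H(se_1)$. In mean square, $F$ is of class $C^2$, and of class $C^3$ if $g_8<\infty$. Limits of Gaussian variables below are in mean square, as $t\to0$.

\paragraph{The conditioned Hessians.}
The condition $F(t)=F(-t)=0$ is equivalent to the vanishing of
\[
U_t=\Bigl(\frac{F(t)+F(-t)}2,\ \frac{F(t)-F(-t)}{2t}\Bigr)\longrightarrow U_0=(F(0),F'(0)).
\]
By \eqref{onept}, $U_0$ has a positive diagonal covariance. So the density $a_t$ of $U_t$ at zero tends to
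\[
a_0=3^{(d-1)/2}(2\pi)^{-d}(g_2g_4)^{-d/2}.
\]
Conditioning centred, jointly Gaussian variables on $U_t=0$ amounts to applying the orthogonal projection $P_t$ onto the complement of the components of $U_t$. As $U_0$ is non-degenerate, $P_t\to P_0$ in operator norm. The change of variables from the two gradients to $U_t$ has Jacobian $r^{-d}$, so
\begin{equation}\label{Cshort}
\Cor(r)=a_t\,r^{-d}\av{w(H_+)w(H_-)},\qquad H_\pm=P_tH(\pm te_1).
\end{equation}

Define vectors $x_t,y_t$ by the two equations
\[
F'(\pm t)=\frac{F(t)-F(-t)}{2t}\pm t\,x_t+t^2y_t .
\]
Taylor's formula gives $x_t\to F''(0)$ and $ty_t\to0$. If $g_8<\infty$, it gives $y_t\to(\frac12-\frac16)F'''(0)$. The projection $P_t$ kills the first term on the right. Separating the first coordinate from the others, we obtain
\begin{equation}\label{Hpm}
H_\pm=\begin{pmatrix}\pm tX_t+t^2Y_t&\pm tV_\pm\tp\\ \pm tV_\pm&M_\pm\end{pmatrix},
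\end{equation}
where $X_t,Y_t$ are the first components of $P_tx_t,P_ty_t$, and $V_\pm$ consists of the other components of $P_t(x_t\pm ty_t)$. Thus $tY_t\to0$ and, with derivatives taken at the origin,
\[
X_t\to X=P_0\phi_{111},\qquad V_\pm\to V=(P_0\phi_{11j})_{j\ge2},\qquad M_\pm\to M=(P_0\phi_{jk})_{j,k\ge2}.
\]
If $g_8<\infty$, then also $Y_t\to Y=\frac13P_0\phi_{1111}$.

The parity rule shows that $X=\phi_{111}+(g_4/g_2)\phi_1$, and that $X$ is independent of $(V,M)$, and of $(Y,V,M)$ when $Y$ is defined. By the Lemma these limits have non-degenerate laws. In particular $v=\av{X^2}=g_6-g_4^2/g_2>0$.

\paragraph{The unsigned density.}
Take $D=\diag(t^{-1/2},1,\dots,1)$. Then $w(H_\pm)=t\,w(DH_\pm D)$ by \eqref{cong}, and $DH_\pm D\to\diag(\pm X,M)$ by \eqref{Hpm}. The coupling and dominated convergence give
\[
t^{-2}\av{w(H_+)w(H_-)}\longrightarrow\av{X^2(\det M)^2}.
\]
With \eqref{Cshort}, this is the first law in \eqref{short}, and
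\begin{equation}\label{a3us}
\alpha_3^{us}=\tfrac14\,a_0\,v\av{(\det M)^2}>0 .
\end{equation}

\paragraph{The density of minima.}
Let $g_8<\infty$, and take instead $D_\pm=\diag(\pm t^{-1},1,\dots,1)$. With $E=e_1e_1\tp$, equations \eqref{cong} and \eqref{Hpm} give
\[
w(H_\pm)=t^2\,w\Bigl(K_\pm\pm\frac{X_t}{t}E\Bigr),\qquad
K_\pm=\begin{pmatrix}Y_t&V_\pm\tp\\V_\pm&M_\pm\end{pmatrix}\longrightarrow
K=\begin{pmatrix}Y&V\tp\\V&M\end{pmatrix}.
\]
By Gaussian regression, $K_\pm=L_\pm+X_tB_\pm$, where $B_\pm$ are deterministic and $(L_+,L_-)$ is independent of $X_t$. Since $X$ is independent of $K$ and $v>0$, we have $B_\pm\to0$ and $L_\pm\to K$. Put $E_\pm=E\pm tB_\pm$, and let $q_t$ be the density of $X_t$. The substitution $X_t=t\xi$ yields the exact identity
\begin{equation}\label{key}
\av{w(H_+)w(H_-)}=t^5\av{\int_{\mathbb R} w(L_++\xi E_+)\,w(L_--\xi E_-)\,q_t(t\xi)\,d\xi}.
\end{equation}

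A positive definite matrix has a positive $(1,1)$ entry, and $(E_\pm)_{11}\ge1/2$ for small $t$. So the integrand vanishes unless
\[
-2|L_+|<\xi<2|L_-| .
\]
Realise $(L_+,L_-)$ by the coupling of Section~\ref{sec:general}. The densities $q_t$ are uniformly bounded, so the integrand is at most $c|\zeta|^{2d}\,\mathbf 1_{\{|\xi|\le c|\zeta|\}}$, with $c$ independent of $t$. By dominated convergence, the average on the right of \eqref{key} tends to
\[
\frac1{\sqrt{2\pi v}}\av{\int_{\mathbb R} w(K+\xi E)\,w(K-\xi E)\,d\xi}.
\]

The last integral is zero unless $K>0$, because $K$ is the mean of $K\pm\xi E$. If $K>0$, let $s=\det K/\det M=Y-V\tp M^{-1}V$ be the Schur complement. Then $w(K\pm\xi E)=\det M\,\max(s\pm\xi,0)$, and the integral equals
\[
(\det M)^2\int_{-s}^{s}(s^2-\xi^2)\,d\xi=\frac43\,\frac{(\det K)^3}{\det M}.
\]
Since $t^5=r^5/32$, equation \eqref{Cshort} gives the second law in \eqref{short}, with
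\begin{equation}\label{a3min}
\alpha_3^{min}=\frac{a_0}{24\sqrt{2\pi v}}\av{\frac{(\det K)^3}{\det M}\,\mathbf 1_{\{K>0\}}}.
\end{equation}
This is finite by the domination above. It is positive because $K$ has a non-degenerate Gaussian law on symmetric matrices. The Theorem is proved. \qed

\section{Application in two and three dimensions}\label{sec:app}

All the constants are one-point Gaussian averages. Carrying out the projection $P_0$ gives
\[
M_{jk}=\phi_{jk}-\tfrac13\delta_{jk}\phi_{11},\qquad
V_j=\phi_{11j}+\frac{g_4}{3g_2}\phi_j,\qquad
Y=\frac13\Bigl(\phi_{1111}+\frac{g_6}{g_4}\phi_{11}\Bigr).
\]
Hence $V$ is independent of $(Y,M)$, and the law of $K$ in \eqref{a3min} is specified by
\begin{gather*}
\av{M_{ij}M_{kl}}=\frac{g_4}3\Bigl(\frac23\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}\Bigr),\qquad
\av{YM_{jk}}=\frac{2g_6}{45}\delta_{jk},\\
\av{V_jV_k}=\Bigl(\frac{g_6}5-\frac{g_4^2}{9g_2}\Bigr)\delta_{jk},\qquad
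\av{Y^2}=\frac19\Bigl(g_8-\frac{g_6^2}{g_4}\Bigr).
\end{gather*}

\subsection{Two dimensions, $d=2$}

Here $M$ is a scalar of variance $8g_4/9$, so
\[
\alpha_3^{us}=\frac1{6\sqrt3\,\pi^2}\Bigl(\frac{g_6}{g_2}-\frac{g_4^2}{g_2^2}\Bigr).
\]
To find $m$ for minima, note that $\det H=\frac{g_4}{3}(2z_0^2-|z_2|^2)$ and that $|z_2|^2$ is exponential with mean $2$. Averaging over $z_2$ shows that, under $\av{\,\cdot\,}_*$, the density of $z_0$ is proportional to $(x^2-1+e^{-x^2})e^{-x^2/2}$ on $x>0$. This function has integral $\sqrt{\pi/6}$ and first moment $4/3$. Therefore
\[
m^2=\frac{32}{3\pi}.
\]

\subsection{Three dimensions, $d=3$}

Wick's formula gives $\av{(\det M)^2}=29g_4^2/27$, so
\[
\alpha_3^{us}=\frac{29}{288\,\pi^3}\sqrt{\frac{g_4}{g_2}}\,\Bigl(\frac{g_6}{g_2}-\frac{g_4^2}{g_2^2}\Bigr).
\]
For minima, the density of $z_0$ under $\av{\,\cdot\,}_*$ is known from \cite{BBKS}; see also \cite[Eq.~(15)]{MC}. It is proportional to $b(x)e^{-x^2/2}$ on $x>0$, where, with $\beta=\sqrt{2/(5\pi)}$,
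\begin{align*}
b(x)={}&\frac{x^3-3x}{2}\Bigl[\erf\bigl(x\sqrt{5/2}\bigr)+\erf\bigl(x\sqrt{5/8}\bigr)\Bigr]\\
&+\beta\Bigl[\Bigl(\frac{31x^2}4+\frac85\Bigr)e^{-5x^2/8}+\Bigl(\frac{x^2}2-\frac85\Bigr)e^{-5x^2/2}\Bigr].
\end{align*}
One integration by parts removes the error functions. The integral of $b(x)e^{-x^2/2}$ is then found to be $\beta\sqrt{2\pi}\,(29-6\sqrt6)/20$, and its first moment is $25\beta/6$. Therefore
\[
m^2=\frac{31250}{9\pi(29-6\sqrt6)^2}.
\]

\section{Discussion}\label{sec:disc}

The proof accounts for each power of $r$ at short range. The two gradient conditions contribute $r^{-d}$. For an unrestricted pair, each determinant contributes $r$. For a pair of minima, the longitudinal curvatures $\pm tX_t+t^2Y_t$ must both be positive. This restricts $X_t$ to an interval of length of order $r$, on which each determinant is of order $r^2$. At no stage is the conditional covariance of the two Hessians at distance $r$ computed, as it is in \cite{KA,BCW2,AD}. Nor do we need eigenvalue densities or regularity of sample paths.

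Condition \eqref{nowave} holds for the power laws $G\sim Ar^{-\gamma}$, with $\gamma>-2$ and $\gamma\ne0$, and for the logarithm $G\sim A\log r$, provided these asymptotics may be differentiated four times. The remainder in \eqref{long} is then negligible against $\Tr H_G^2$, even when the leading coefficient of $\nabla^4G$ vanishes. For oscillating or exponentially decaying $G$ the appropriate formula is \eqref{full}.

Both values of $\alpha_3^{us}$ in Section~\ref{sec:app} agree with \cite{KA}, where $\alpha_3^{min}$ is not determined. The long range constants printed in the arXiv version of \cite{KA} differ from \eqref{a12} by numerical factors. Our $\alpha_2$ agrees with their formula for the second order term $\Cor_2$, whose factor $1/2$ is absent from their displayed $\alpha_2$. Their expression for $\alpha_1$ matches \eqref{a12} if their constant $f$ is taken to be $(d+2)m^2/d$. The values of $f$ printed there are $1/9$ of this for $d=2$ and $3/5$ of it for $d=3$.

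\appendix

\section{Details of the derivation in Section 2}\label{app:details}

We prove the two parts of the Lemma.

\subsection*{Long range: decay of the derivatives}

Since $g_2,g_4<\infty$, the third and fourth derivatives of $G$ are Fourier transforms of finite measures, and hence uniformly continuous. A uniformly continuous partial derivative of a function is the uniform limit of its difference quotients. It therefore vanishes at infinity if the function does. Apply this first to $\partial^2G$ and then to $\partial^3G$. \qed

\subsection*{Short range: linear independence}

A real linear combination of the listed variables has the form $Q(\partial)\phi$, with variance $\int|Q(\mathrm i\bk)|^2\,d\nu$. If the variance is zero, then $Q(\mathrm i\bk)$ vanishes on the support of $\nu$, which contains a sphere $|\bk|=\kappa>0$. Take imaginary and real parts, and make each homogeneous using $|\bk|^2=\kappa^2$. This gives the polynomial identities
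\[
|\bk|^2\,\ell(\bk)=\kappa^2k_1^2\,\ell'(\bk),\qquad |\bk|^2\,q(\bk)=\kappa^2c\,k_1^4 .
\]
Here the linear forms $\ell,\ell'$ carry the coefficients of $\phi_i,\phi_{11i}$, the quadratic form $q$ carries those of $\phi_{ij}$, and $c$ is the coefficient of $\phi_{1111}$. For $d\ge2$ the polynomial $|\bk|^2$ has no real linear factor, so it cannot divide a non-zero product of real linear forms. Thus $\ell'=0$ and $c=0$, and then $\ell=0$ and $q=0$. \qed

\section{Two hypotheses that cannot be dropped}\label{app:sharp}

\subsection*{A characteristic wavelength}

Let $\nu$ be the uniform probability measure on the unit sphere. Then $G$ is a multiple of $r^{1-d/2}J_{d/2-1}(r)$, and $g_2=1/d$. At $re_1$, up to errors $O(r^{-(d+1)/2})$, derivatives of $G$ with a transverse index vanish, while $\partial_1^2G=-G$, $\partial_1^3G=-G'$ and $\partial_1^4G=G$. Let $u$ and $h$ be the values of $z$ at $(\nabla\phi,H)=(e_1,0)$ and $(0,e_1e_1\tp)$. Then
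\[
R=G\,(uu\tp+hh\tp)+G'\,(uh\tp-hu\tp)+O(r^{-(d+1)/2}).
\]
We have $u\tp Su=-d$ and $u\tp Sh=0$. By isotropy, $h\tp Sh$ is unchanged if $e_1$ is replaced by another unit vector. The average of $hh\tp$ over unit vectors is the covariance of $(z_0,z_2)$, namely the identity. So $h\tp Sh$ is the trace of the Hessian block of $S$. This trace equals $d$, by polar coordinates, since $w$ is homogeneous of degree $d$. Equation \eqref{full} becomes
\[
\Cor_{us}(r)/\av\rho^2=1+d^2\bigl(G^2-G'^2\bigr)+o(r^{1-d}).
\]
On the other hand $\Tr H_G^2=G^2+O(r^{-d})$. Along the zeros of $G$, where $G'^2$ is of order $r^{1-d}$, the remainder in \eqref{long} is therefore not $o(\Tr H_G^2)$.

\subsection*{An infinite eighth moment}

Suppose that $g_6<\infty$ and $g_8=\infty$. Let $\sigma_t^2$ be the variance of the first component of $y_t$. That component has the spectral multiplier
\[
\frac{k_1^2}{t^2}\Bigl(\frac{\sin k_1t}{k_1t}-\cos k_1t\Bigr)\longrightarrow\frac{k_1^4}{3}.
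\]
Hence $\sigma_t\to\infty$ by Fatou's lemma, while $t\sigma_t\to0$ as before. Divided by $\sigma_t$, the multiplier is a unit vector in $L^2(\nu)$ that tends to zero pointwise, and hence weakly. So $Y_t/\sigma_t$ has variance tending to $1$ and is asymptotically uncorrelated with $X_t$ and $M_\pm$.

The argument for minima used only the convergence of covariances. Repeat it with $D_\pm=\diag(\pm t^{-1}\sigma_t^{-1/2},1,\dots,1)$ and $X_t=t\sigma_t\xi$. The matrix $K$ is replaced by $\diag(N,M)$, with $N$ standard normal and independent of $M$, and the factor $t^5$ in \eqref{key} becomes $t^5\sigma_t^3$. Thus $\Cor_{min}(r)\sim c\,\sigma_{r/2}^3\,r^{5-d}$ with $c>0$, and $r^{d-5}\Cor_{min}(r)\to\infty$.

\end{document}
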